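\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{Limits of Threshold Link Selection for Two-hop Systems
with a Single Finite Relay Buffer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A half-duplex relay with a finite buffer must choose in every slot between receiving and forwarding. For on/off links, Zhou, Cui and Tao proved that a queue-length threshold maximizes the throughput, and found it in closed form in the symmetric case. We study how far these results extend when the two links remain independent and i.i.d.\ but support several rates. First, for links that support all integer rates from zero up to $R_s$ and $R_r$, we show that threshold policies are optimal for all channel statistics and buffer sizes if and only if $\min\{R_s,R_r\}=1$. Then, we prove our main result, which concerns arbitrary rate levels, written in binary and allowed to be as large as the buffer size $N$. Finding the exactly optimal link in one given state is EXPTIME-complete, even when the number of levels and their probabilities are suitable fixed constants. Hence, without any complexity assumption, this task requires time $N^{\Omega(1)}$. Furthermore, unless $\mathrm{EXPTIME}=\Sigma_2^p$, optimal policies cannot always be represented by circuits of size polynomial in $\log N$. The proof constructs two fading distributions under which the optimal decisions, listed by queue length, contain the computation of a Turing machine.
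\end{abstract}

\section{Introduction}
A buffer allows a half-duplex relay to use whichever of its two links is currently more valuable. Consider a backlogged source (S) that reaches a destination (D) through one relay (R). If the buffer at R is unlimited, the throughput is maximized by a rule that looks only at the current channel state. This is known for continuous rates \cite{zsp}, for fixed and mixed rates \cite{zs}, and for finite sets of rates \cite{wicke}. If the buffer is finite, the queue length matters too, since a full buffer wastes good S-R slots and an empty buffer wastes good R-D slots.

In \cite{zct}, Zhou, Cui and Tao solve the finite-buffer problem for on/off links. They model it as a Markov decision process (MDP) and show that, when both links are on, R should forward exactly when its queue exceeds a threshold. They compute the threshold with a number of operations at most cubic in the buffer size, and give a formula for it in the symmetric case. Their key step is to show that the increments of the value function do not increase under a shift by the sum of the two rates. With adaptive modulation and coding there are several such sums, and this step no longer applies. Indivisible batches are known to destroy monotonicity in other allocation problems \cite{knapsack}, so some failure of the threshold structure may be expected. However, this does not tell us where the failure begins, or whether a richer description, such as a short list of thresholds or a periodic rule, takes over.

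On the other hand, the exponential lower bounds for stochastic control that we know of rely on a rich state space. In \cite{pt}, EXPTIME-completeness is proved for closed queueing networks with many servers and job classes. In \cite{hk} and \cite{balaji}, it is proved for MDPs with a cost counter or a binary horizon, where an arbitrary transition graph is part of the input. The relay has one queue and two actions, its reward is simply the number of delivered packets, and its links are memoryless and independent. To our knowledge, no hardness result has been published for it.

In this paper, we keep these features and allow several rates per link. We first extend the threshold theorem of \cite{zct} to two families of multi-rate links (Theorem~\ref{th:pos}). For links with consecutive rates, we then find the exact boundary: thresholds are always optimal if one link has maximum rate one, and can fail as soon as both have maximum rate at least two (Theorem~\ref{th:dich}). Finally, for general rate levels as large as the buffer, we show that exact link selection is EXPTIME-complete with a fixed number of levels and fixed probabilities (Theorem~\ref{th:main}). This rules out any solution formula that can be evaluated in time polynomial in the length of the parameters.

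The lower bound uses several known ideas. The simulation of cellular automata by translation-invariant NOR recursions is due to Larsson and W\"astlund \cite{lw}, and Gurvich and Vyalyi \cite{gv} derive time lower bounds for subtraction games from it. Signed quantities are stored as differences of MDP values in \cite{balaji} and \cite{pb}. The statement on circuits follows Meyer's argument in \cite{kl}. Our contribution is to realize such a recursion in the Bellman equation of one relay with independent links.

\emph{Notations:} We write $y^+=\max\{y,0\}$. A sequence $h(n)$ that vanishes for $n<0$ is identified with the formal series $\sum_n h(n)x^n$. Products of series are thus convolutions, and $h^+$ is taken coefficientwise. For a polynomial $P$ with nonnegative coefficients, $|P|$ denotes their sum.

\section{System Model}
\subsection{Physical Layer Model}
Time is slotted, and there is no S-D link. In slot $t$, the S-R link can carry $A_t$ packets and the R-D link can carry $B_t$ packets. We call $(A_t,B_t)$ the channel state.

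\emph{Assumption 1 (Multi-rate Fading Model):} $\{A_t\}$ and $\{B_t\}$ are independent i.i.d.\ sequences with finitely many nonnegative integer values. Moreover, $\Pr[A=0]>0$ and $\Pr[B>0]>0$.

The on/off model of \cite{zct} has $A\in\{0,R_s\}$ and $B\in\{0,R_r\}$.

\subsection{Queueing Model}
S always has packets, and R holds $Q_t\in\{0,\dots,N\}$ packets. One link is scheduled per slot. If it is the S-R link, then $Q_{t+1}=\min\{Q_t+A_t,N\}$. If it is the R-D link, then $\min\{Q_t,B_t\}$ packets are delivered and $Q_{t+1}=(Q_t-B_t)^+$.

\section{Problem Formulation}
\begin{definition}[Stationary and Threshold Policies]
A stationary policy assigns a link to each queue length $q$ and channel state $(a,b)$. As in \cite{zct}, if exactly one link has a positive rate, that link must be chosen. The policy is a threshold policy if, for each $(a,b)$ with $a,b>0$, there is an integer $Q_{th}(a,b)$ such that the R-D link is chosen exactly when $q>Q_{th}(a,b)$.
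\end{definition}

\begin{problem}[Throughput Optimization]\label{pr:one}
Find a stationary policy that maximizes the long-run average number of packets delivered per slot.
\end{problem}

We call the solutions of Problem~\ref{pr:one} optimal policies. By Assumption 1, the empty queue is accessible from every queue length under every policy. Hence each policy has a single recurrent class, which consists of the queue lengths accessible from $0$.

\section{Structure of Optimal Policy}
In this section, we state the optimality equation and then examine which rate sets preserve the threshold structure.

\subsection{Optimality Equation}
We extend a function $V$ on $\{0,\dots,N\}$ to all integers by $V(q)=V(0)+q$ for $q<0$ and $V(q)=V(N)$ for $q>N$. The value of choosing S-R is then $V(q+a)$, and the value of choosing R-D is $b+V(q-b)$.

\begin{lemma}[Bellman Equation]\label{le:bell}
(i) There is a unique pair $(\theta,V)$ with $V(0)=0$ and
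\begin{equation}\label{eq:bell}
\theta+V(q)=\mathbb E\max\{V(q+A),\,B+V(q-B)\},\qquad 0\le q\le N.
\end{equation}
It depends continuously on the channel probabilities, and $\theta$ is the optimal throughput.

(ii) The increments $d(q)\triangleq V(q+1)-V(q)$ lie in $[0,1]$.

(iii) A policy is optimal if and only if it attains the maximum in \eqref{eq:bell} at each of its recurrent queue lengths, in each channel state of positive probability.
\end{lemma}
\begin{IEEEproof}The argument is standard and is recalled in Appendix A.\end{IEEEproof}

By (ii), nothing would be gained by transmitting below the available rate. The choice of link is governed by
\[
\Delta_{a,b}(q)\triangleq V(q+a)-b-V(q-b),
\]
which is positive when S-R is strictly better and negative when R-D is strictly better.

\subsection{Extent of the Threshold Structure}
\begin{theorem}[Rate Sets with Threshold Structure]\label{th:pos}
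Let $B\in\{0,b\}$. Suppose that either (i) all values of $A$ are multiples of $b$, or (ii) $A\in\{0,a,a+b\}$ for some $a\ge1$. Then, for every $N$, some threshold policy is optimal. The same holds with the two links exchanged, provided that $\Pr[B=0]>0$ and $\Pr[A>0]>0$.
\end{theorem}
\begin{IEEEproof}The proof is given in Appendix B.\end{IEEEproof}

Case (ii) includes on/off links. Next, we show that for consecutive rates, case (i) cannot be improved.

\begin{theorem}[Dichotomy for Consecutive Rates]\label{th:dich}
Let $R_s,R_r\ge1$, and consider distributions of $A$ and $B$ with supports $\{0,1,\dots,R_s\}$ and $\{0,1,\dots,R_r\}$.

(i) If $\min\{R_s,R_r\}=1$, some threshold policy is optimal for all such distributions and all $N$.

(ii) If $\min\{R_s,R_r\}\ge2$, then for every odd $N\ge5$ there are such distributions for which no threshold policy is optimal. More precisely, in channel state $(1,2)$, every optimal policy chooses S-R at all even $q$ and R-D at all odd $q>N/2$.
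\end{theorem}
\begin{IEEEproof}The proof is given in Appendix C.\end{IEEEproof}

\begin{remark}[Interpretation of Theorem~\ref{th:dich}]
In the example, packets almost always move in pairs. When $N$ is odd, an odd queue fits the top of the buffer exactly and still has a packet to send at the bottom. The relay therefore uses a poor S-R slot to correct the parity of an even queue. The resulting policy switches about $N/2$ times, but it is still easy to describe. The next section shows that even this is lost in general.
\end{remark}

\section{Lower Bound for General Case}
In this section, we first state the main result. Then, we encode a Turing machine in a scalar recursion, and construct a relay whose value function follows that recursion.

\subsection{Main Result}
Fix two finite rational probability vectors $\boldsymbol\pi^{s}$ and $\boldsymbol\pi^{r}$.

\begin{problem}[Link Selection]\label{pr:two}
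The input consists of $N$, rate levels $a_i,b_j\in\{0,\dots,N\}$, a queue length $q$ and a channel state $(a,b)$, all in binary. The S-R link takes level $a_i$ with probability $\pi^s_i$, the R-D link takes level $b_j$ with probability $\pi^r_j$, and Assumption 1 holds. Levels may coincide. Decide whether $\Delta_{a,b}(q)>0$.
\end{problem}

\begin{theorem}[Complexity of Link Selection]\label{th:main}
There are fixed vectors $\boldsymbol\pi^{s}$ and $\boldsymbol\pi^{r}$ for which the following hold.

(i) Problem~\ref{pr:two} is EXPTIME-complete. It is EXPTIME-hard already on instances in which $\Delta_{a,b}(q)\neq0$ and every optimal policy follows its sign.

(ii) For some $\delta>0$, no deterministic algorithm with running time $O(N^\delta)$ returns, for every instance, a link that some optimal policy chooses in the given state.

(iii) If every instance has an optimal policy computed by a Boolean circuit of size $(\log N)^{O(1)}$, then $\mathrm{EXPTIME}=\Sigma_2^p$.
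\end{theorem}
\begin{IEEEproof}The theorem is derived from Lemma~\ref{le:act} below in Appendix H.\end{IEEEproof}

\subsection{A Recursion That Simulates a Turing Machine}
Fix an EXPTIME-hard language $\mathcal L$ that is decidable in time $2^{O(\ell)}$, but not in time $O(2^\ell)$, on words of length $\ell$. For example, take the disjoint union of a padded EXPTIME-complete language and a language given by the time hierarchy theorem. For a word $w$, let $m$ be the integer with binary expansion $1w$. Some one-tape machine, started on a block of $m$ marks, decides whether $w\in\mathcal L$ in $m^{O(1)}$ steps and leaves the answer in its starting cell. We view this machine as a cellular automaton of radius one.

Let $\ep>0$ be a sufficiently small rational number that depends only on this automaton. In the construction, the constants in $O(\ep)$, $O(W)$ and $O(\Lambda^3)$ depend on neither $\ep$ nor $w$. Compute an integer $T=2^{O(\ell)}$ that is at least $m$, $1/\ep$ and the running time. Let $W=2T+3$. We use the cells $1,\dots,W-2$ and start the machine in cell $T+1$.

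We first replace the automaton by NOR gates. Each cell has one gate for each automaton state and one for each triple of states. In every round, each gate outputs the NOR of the values that its inputs had in the previous round.
\begin{itemize}
\item The gate of the triple $(s_{-1},s_0,s_1)$ in cell $c$ reads, for each $\xi\in\{-1,0,1\}$, all state gates of cell $c+\xi$ except that of $s_\xi$.
\item The gate of the state $s$ reads the gates, in its own cell, of all triples that the automaton does not map to $s$.
\end{itemize}
Gates outside the cells $1,\dots,W-2$ count as $0$. In round $0$, only the gate of the initial state of each cell equals $1$. By induction, in round $2t$ the state gates of the cells $t<c<W-1-t$ indicate the states at time $t$. Thus one designated gate of cell $T+1$ equals $1$ in round $2T$ if and only if $w\in\mathcal L$.

Number the gates of a cell $1,\dots,k$, and let $f_t(i,c)$ be the value of gate $i$ of cell $c$ in round $t$. Call $(i,j,\xi)$ a wire if gate $i$ of cell $c$ reads gate $j$ of cell $c-\xi$. Note that $i\ne j$ for every wire. Define the constants
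\begin{equation}\label{eq:const}
L=2^{k+1},\qquad \chi=\frac{26}{3(9-\ep)},\qquad
\sigma=\frac{\ep}{9}-\frac{\ep^2\chi}{3},\qquad
\omega=\frac{26\ep}{9(1-\sigma)},
\end{equation}
so that $0<\sigma<1$ and $\ep\le\omega\le\frac12$. Let $\zeta=\ep x^W$, $u=\zeta^L$, $I=\sum_{c=1}^{W-2}x^c$ and $I_i=\sum_c f_0(i,c)x^c$, and set
\begin{equation}\label{eq:Hg}
J=\frac4\omega\sum_{\text{wires }(i,j,\xi)}\zeta^{2L+2^i-2^j}x^\xi,\qquad
H=u^2+(1+u)J,\qquad
g=\sum_{i=1}^k\zeta^{2^i}\Big(I_i+\frac{u^2}{1+u}I\Big).
\end{equation}
Since $H$ has no constant term, the recursion
\begin{equation}\label{eq:rec}
h=g-\omega Hh^+
\end{equation}
determines a unique series $h$. We assign to $f_t(i,c)$ the index $n(t,i,c)\triangleq(2Lt+2^i)W+c$.

\begin{lemma}[Properties of the Recursion]\label{le:nor}
(i) All coefficients of $h^+$ are at most $\ep$. For $t\ge1$, the number $\ep^{-(2Lt+2^i)}h(n(t,i,c))$ is at least $\frac12$ if $f_t(i,c)=1$, and at most $-1$ otherwise.

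(ii) We can write $(1-H)(1-x)^2g=E_+-E_-$, where each of $H$, $E_+$ and $E_-$ is a finite sum of monomials of degree $O(W)$ with positive rational coefficients. The number of monomials and their coefficients do not depend on $w$, and $|H|,|E_+|,|E_-|=O(\ep)$.
\end{lemma}
\begin{IEEEproof}The proof is given in Appendix D.\end{IEEEproof}

\subsection{Construction of the Channel}
Let $\Lambda=W^3$ and $n^*=31\Lambda^3$. Define, in this order,
\begin{align}
F&=x^\Lambda(H+E_++\ep+\ep x), & P&=\sum_s p_sx^s=\ep+(9-\ep)(H+F),\nonumber\\
\eta&=\tfrac23(1+|P|), & \mu&=1-\frac{2}{9\eta\chi},\label{eq:poly}\\
G&=x^\Lambda\big(\mu+(1-\mu)H+E_-+\ep+\ep x\big), & \Gamma&=\sum_s\gamma_sx^s=\tfrac{26}{27}(H+G).\nonumber
\end{align}
By Lemma~\ref{le:nor}, we have $|P|=O(\ep)$, $\mu=\frac{17}{26}+O(\ep)$ and $|\Gamma|=\frac{17}{27}+O(\ep)$. All coefficients are nonnegative, $p_0=\ep$, and the largest degree $\bar s$ in $P$ and $\Gamma$ is at most $\frac32\Lambda$. For a number $M$ to be fixed in Lemma~\ref{le:cal}, let $N=2M+n^*$ and
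\begin{equation}\label{eq:law}
A=\begin{cases}0,&\text{w.p. }\alpha\triangleq\frac13-|P|,\\ M-s,&\text{w.p. }p_s,\\ N,&\text{w.p. }\frac23,\end{cases}
\qquad
B=\begin{cases}M,&\text{w.p. }\frac13,\\ 2M+s,&\text{w.p. }\gamma_s,\\ N,&\text{w.p. }\beta\triangleq\frac23-|\Gamma|.\end{cases}
\end{equation}
We treat each monomial as one rate level. The two probability vectors are then independent of $w$.

We write queue lengths as $iM+n$, and call $i\in\{0,1,2\}$ the zone and the integer $n$ the offset. The \emph{lower window} consists of the offsets $-\bar s\le n<2\Lambda$, with $n\ge0$ in zone $0$. The \emph{upper window} consists of the offsets $30\Lambda^3\le n\le n^*$. In these windows, we shall approximate $V(iM+n)$ by functions $U_i(n)$, where $U_0(n)=n$ for $n\le0$, and we shall approximate $\theta$ and $V(N)$ by numbers $\hat\theta$ and $\hat\nu$. In both windows we require
\begin{align}
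\hat\theta+U_0(n)&=\alpha n+\tfrac23\hat\nu+\sum_sp_sU_1(n-s),\label{eq:z0}\\
\hat\theta+U_2(n)&=\tfrac13\big(M+U_1(n)\big)+\sum_s\gamma_s\big(2M+s+U_0(n-s)\big)+\beta(2M+n).\label{eq:z2}
\end{align}
These describe a relay that receives whenever it can in zone $0$ and always forwards in zone $2$. In zone $1$ of the upper window we require
\begin{equation}\label{eq:up}
\hat\theta+U_1(n)=\tfrac23(M+n)+\tfrac13\Big[\alpha\big(M+U_0(n)\big)+\tfrac23\hat\nu+\sum_sp_sU_2(n-s)\Big],
\end{equation}
which describes receiving exactly when $A>0$ and $B=M$. In zone $1$ of the lower window we require
\begin{equation}\label{eq:low}
\hat\theta+U_1(n)=\tfrac23\hat\nu+\tfrac19\big(M+U_0(n)\big)+\tfrac29(M+n)+\tfrac\ep3z(n)^+,
\qquad z(n)\triangleq U_2(n)-M-U_0(n).
\end{equation}
Here the relay receives if $A=N$, takes the better link in channel state $(M,M)$, and forwards otherwise. Thus $z(n)$ approximates $\Delta_{M,M}(M+n)$.

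\subsection{Value Function of the Constructed System}
For $n\le0$, we shall use the affine functions
\[
\bar U_0(n)=n,\quad \bar U_1(n)=\tfrac23\hat\nu-\hat\theta+\tfrac13(M+n),\quad
\bar U_2(n)=\tfrac13\big(M+\bar U_1(n)\big)+\tfrac23(2M+n)-\hat\theta .
\]
The function $\bar z=\bar U_2-M-\bar U_0$ has slope $-\frac29$.

\begin{lemma}[Choice of $M$ and Solution in the Upper Window]\label{le:cal}
There are rational numbers $M,\hat\theta,\hat\nu$ and affine functions $U_0,U_1,U_2$ that satisfy \eqref{eq:z0}--\eqref{eq:up}, $U_2(n^*)=\hat\nu$, and
\begin{equation}\label{eq:cal}
\hat\theta=\tfrac23\hat\nu+\sum_sp_s\bar U_1(-s),\qquad \bar z(0)=-\eta\chi\mu\Lambda .
\end{equation}
We have $M=(78+O(\ep))\Lambda^3$, and $\hat\theta$, $\hat\nu$ and the values of the $U_i$ in the upper window are $O(\Lambda^3)$. The number $M$ is computable in time polynomial in $\ell$, and its denominator divides an integer that does not depend on $w$.
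\end{lemma}
\begin{IEEEproof}The proof is given in Appendix E.\end{IEEEproof}

Multiplying $N$ and all rates by that integer yields an instance of Problem~\ref{pr:two}. This only changes the unit in which packets are counted, so we keep the present unit. In it, $V$ is still non-decreasing and $1$-Lipschitz.

\begin{lemma}[Solution in the Lower Window]\label{le:low}
Equations \eqref{eq:z0}, \eqref{eq:z2} and \eqref{eq:low} have a solution in the lower window, with values $O(\Lambda^3)$, that has the following properties.

(i) For $0\le n<\Lambda-1$, $z(\Lambda+1+n)$ has the sign of $h(n)$, and its absolute value is at least $\frac12|h(n)|$.

(ii) With $n^-\triangleq\max\{n-1,-\bar s\}$, we have $U_2(n)\le M+n$ and $U_2(n^-)\le M+U_0(n)\le M+n$ for $-\bar s\le n<2\Lambda$.
\end{lemma}
\begin{IEEEproof}The proof is given in Appendix F.\end{IEEEproof}

\begin{remark}[Interpretation of Lemma~\ref{le:low}]
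A gain from receiving at $M+n$ raises the value of the queue length $n+s$, from which $M+n$ is reached at rate $M-s$. This makes forwarding more attractive at $M+n+s$. Hence one decision to receive suppresses another, as an input of a NOR gate suppresses its output. Normally the gain would also spread to $n+s+s'$ and beyond, and these echoes would swamp the signal. Because the same polynomial $H$ appears in both fading distributions, the echoes reach zones $0$ and $2$ equally and cancel in $z$. The terms $F$ and $G$ supply the input $g$.
\end{remark}

\begin{lemma}[Optimal Actions]\label{le:act}
For $1\le t\le2T$ and every gate $i$ and cell $c$, the queue length $q=M+\Lambda+1+n(t,i,c)$ is recurrent under every optimal policy. Moreover, $\Delta_{M,M}(q)>0$ if $f_t(i,c)=1$, and $\Delta_{M,M}(q)<0$ otherwise.
\end{lemma}
\begin{IEEEproof}The proof is given in Appendix G.\end{IEEEproof}

\section{Numerical Example and Discussion}
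Table~\ref{tab} shows the smallest example behind Theorem~\ref{th:dich}. It is an on/off system, and $\Delta_{2,2}$ changes sign once, as \cite{zct} predicts. In contrast, $\Delta_{1,2}$ changes sign three times. Therefore, no threshold policy is optimal once the S-R rate $1$ is given any sufficiently small positive probability.

\begin{table}[h]
\centering
\begin{tabular}{lrrrrrr}
\toprule
$q$&0&1&2&3&4&5\\ \midrule
$21V(q)$&0&20&34&53&60&78\\
$21\Delta_{2,2}(q)$&34&32&18&16&2&$-17$\\
$21\Delta_{1,2}(q)$&20&13&11&$-2$&2&$-17$\\ \bottomrule
\end{tabular}
\caption{Exact solution for $N=5$, $B=2$ and $A$ uniform on $\{0,2\}$. Here $\theta=17/21$.}\label{tab}
\end{table}

Theorem~\ref{th:main} concerns exact optimality. The margins in its instances are exponentially small in a power of $N$, so it does not exclude good approximations. Its number of rate levels is constant but large, and its buffer is less than three times the smallest positive rate. We do not know the least number of levels that gives hardness. We also leave open whether Theorem~\ref{th:pos} lists all rate sets for which thresholds are always optimal.

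\section{Conclusion}
We have studied link selection for one finite-buffer relay with independent i.i.d.\ multi-rate links. For consecutive rates starting at zero, the threshold structure holds for all statistics exactly when one link has maximum rate one. For general binary-encoded rate levels as large as the buffer, exact link selection is EXPTIME-complete, even with fixed probabilities. Thus, in this model, every exact algorithm needs time at least a fixed power of the buffer size in the worst case.

\appendices
\section*{Appendix A: Proof of Lemma~\ref{le:bell}}
Any $N$ consecutive slots with $A=0<B$ empty the buffer, whatever the policy and the initial state. Hence the $N$-th power of the dynamic programming operator is a contraction in the span seminorm \cite[Sec.~8.5]{put}, with a modulus that is locally uniform in the probabilities. This gives existence, uniqueness and continuity, as well as convergence of relative value iteration.

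If a function has increments in $[0,1]$, then so does its extension, and so does the right-hand side of \eqref{eq:bell}. For such a function, the link prescribed when a rate is zero attains the maximum. Iterating from the zero function gives (ii) and the form \eqref{eq:bell}. Finally, we average \eqref{eq:bell} over the stationary distribution of a policy. This shows that $\theta$ minus the throughput of the policy equals the mean amount by which its action falls short of the maximum, which proves (iii).

\section*{Appendix B: Proof of Theorem~\ref{th:pos}}
Since $\Delta_{a',b}(q+1)-\Delta_{a',b}(q)=d(q+a')-d(q-b)$, it suffices to show $d(q+a')\le d(q-b)$ for each positive S-R rate $a'$.

We use the fact that $\max\{y_1,y_2\}-\max\{y_1',y_2'\}$ is a convex combination of $y_1-y_1'$ and $y_2-y_2'$. Subtract \eqref{eq:bell} at $q$ from \eqref{eq:bell} at $q+1$, and move the terms in $d(q)$ to the left. For $0\le q<N$, this expresses $d(q)$ as a convex combination of $d(q-b)$ and the $d(q+a')$, in which $d(q-b)$ has weight at least $\Pr[A=0,B=b]>0$. Also, $d(q)=1$ for $q<0$ and $d(q)=0$ for $q\ge N$. The weights therefore define a random walk, with position-dependent probabilities for the steps $-b$ and $+a'$, and $d(q)$ is the probability that the walk started at $q$ leaves $\{0,\dots,N-1\}$ on the left.

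In case (i), a walk from $q+b$ with $q\ge0$ must visit $q$ before it leaves on the left. Hence $d(q+b)\le d(q)$ for all $q$, and the claim follows because $b$ divides $a'+b$.

In case (ii), let $d_j(q)$ be the probability of leaving on the left after at most $j$ upward steps, and let $d_{-1}(q)=\mathbf 1(q<0)$. Clearly $d_{-1}(q)\le d_{-1}(q-b)$. We show that, for $j\ge0$ and all $q$,
\[
d_{j-1}(q+a+b)\le d_j(q)\le d_j(q-b).
\]
This is immediate for $q<0$ and for $q\ge N$. For $0\le q<N$, we use induction on $j$ and then on $q$. The induction hypotheses give
$d_{j-1}(q+a+b)\le d_{j-1}(q+a)\le d_j(q-b)$,
and $d_j(q)$ is a convex combination of these three numbers. Letting $j\to\infty$, we obtain $d(q+a+b)\le d(q)\le d(q-b)$ for all $q$. This gives the claim for $a'=a+b$, and the first inequality at $q-b$ gives it for $a'=a$.

Finally, $q\mapsto q+V(N-q)-V(N)$ solves \eqref{eq:bell} with the links exchanged, and its function $\Delta_{b,a}(q)$ equals $-\Delta_{a,b}(N-q)$. One of these is non-increasing if and only if the other is.

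\section*{Appendix C: Proof of Theorem~\ref{th:dich}}
Part (i) is Theorem~\ref{th:pos}(i) with $b=1$. For (ii), let $N=2k-1$. First take $B=2$ and $A$ uniform on $\{0,2\}$. We claim that
\[
d(2i-1)=1-\frac ik,\qquad d(2i-2)=1-\frac{i}{k(2k+1)},\qquad 0\le i\le k.
\]
For these increments, $\Delta_{2,2}$ is non-increasing, $\Delta_{2,2}(N-1)=\frac{2}{k(2k+1)}>0$, and $\Delta_{2,2}(N)<0$. The successive differences of \eqref{eq:bell} thus read $2d(q)=d(q-2)+d(q+2)$ for $0\le q\le N-2$, and $3d(N-1)=d(N-3)+2-d(N-2)$. Both hold, which proves the claim. Consequently, for $0\le i<k$,
\[
\Delta_{1,2}(2i)=1-\frac ik-\frac{2i+1}{k(2k+1)}>0,\qquad
\Delta_{1,2}(2i+1)=1-\frac{2i+1}{k}-\frac{i+1}{k(2k+1)},
\]
and the latter is negative when $2i+1\ge k$.

Now mix each distribution with a small multiple of the uniform distribution on its prescribed support. By continuity, the strict signs of $\Delta_{2,2}$ and $\Delta_{1,2}$ found above persist. By Lemma~\ref{le:bell}(iii), every optimal policy moves through $0,2,\dots,N-1,N$ in channel state $(2,2)$. From $N$, it visits all odd queue lengths in channel state $(0,2)$. Thus all queue lengths are recurrent, and the policy follows the sign of $\Delta_{1,2}$. In particular, it chooses R-D at $N-2$ and S-R at $N-1$.

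\section*{Appendix D: Proof of Lemma~\ref{le:nor}}
(i) Write an index as $\tau W+c$ with $0\le c<W$, and call $\tau$ its row. Divide all coefficients in row $\tau$ by $\ep^\tau$, so that $\zeta$ acts as a shift by one row. Then $g$ equals $f_0(i,c)$ at $n(0,i,c)$, equals $1$ at $n(t,i,c)$ for $t\ge1$, and is nonpositive elsewhere. Since $H$ has nonnegative coefficients, $h\le g$. Hence $h^+$ vanishes outside the indices $n(t,i,c)$, and its unscaled coefficients are at most $\ep$.

Consider $Hh^+$ at $n(t,i,c)$. The term of $J$ for the wire $(i',j',\xi)$ reads row $2L(t-1)+2^i-2^{i'}+2^{j'}$ at position $c-\xi\in[0,W-1]$. This row belongs to a gate $j$ only if $(2^i-2^j)-(2^{i'}-2^{j'})$ is divisible by $2L$. That number has absolute value less than $L$, so it must vanish. A nonzero difference of two powers of two determines both powers, so $(i',j')=(i,j)$. For a term of $uJ$, the same number would have to be congruent to $L$ modulo $2L$, which is impossible. The term $u^2$ reads the same gate in the previous round.

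Let $Y_t(i,c)$ be the scaled value of $h^+$ at $n(t,i,c)$. Then $Y_0=f_0$, and for $t\ge1$ the scaled value of $h$ at $n(t,i,c)$ is
\[
1-\omega Y_{t-1}(i,c)-4\sum_{\text{wires }(i,j,\xi)}Y_{t-1}(j,c-\xi).
\]
Suppose that $Y_{t-1}$ lies in $[\frac12,1]$ where $f_{t-1}=1$ and vanishes elsewhere. The displayed value is then at most $-1$ if some input is $1$, and lies in $[\frac12,1]$ otherwise. This proves (i) by induction.

(ii) We have $1-H=(1+u)(1-u-J)$, and hence
\[
(1-H)(1-x)^2g=(1-u-J)(1-x)^2\sum_i\zeta^{2^i}\big((1+u)I_i+u^2I\big).
\]
The initial tape consists of four intervals: blanks, the head, the remaining marks, and blanks. Multiplication by $1-x$ turns each interval into two monomials. Expand the product without combining terms, and collect the terms by sign into $E_+$ and $-E_-$. Only the exponents depend on $w$. Since $\omega\ge\ep$, we have $|J|=O(\ep)$, and every term contains a factor $\zeta$. The bounds follow.

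\section*{Appendix E: Proof of Lemma~\ref{le:cal}}
Let $U_i(n)=t_i+\lambda_i(n-n^*)$, with $t_2=\hat\nu$. Comparing slopes in \eqref{eq:z0}--\eqref{eq:up} gives
\[
\lambda_0=\alpha+|P|\lambda_1,\qquad
\lambda_1=\tfrac23+\tfrac13(\alpha\lambda_0+|P|\lambda_2),\qquad
\lambda_2=\tfrac13\lambda_1+|\Gamma|\lambda_0+\beta .
\]
The right-hand sides form a contraction of $[0,1]^3$. Hence there is a unique solution, which is rational and independent of $w$.

It remains to satisfy \eqref{eq:cal}, and \eqref{eq:z0}--\eqref{eq:up} at $n=n^*$. These are five linear equations in $(M,\hat\theta,\hat\nu,t_0,t_1)$. Measure the unknowns in units of $\Lambda^3$, and note that $\bar s/\Lambda^3=O(\ep)$. Up to $O(\ep)$ in its coefficients and constant terms, the system is the one with $|P|=0$, $|\Gamma|=\frac{17}{27}$, all $s=0$ and $\bar z(0)=0$. In that system, \eqref{eq:cal}, \eqref{eq:z0} and \eqref{eq:up} successively give
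\[
\hat\theta=\tfrac79M,\qquad \hat\nu=\tfrac76M,\qquad t_0=\tfrac{31}3,\qquad t_1=\tfrac7{27}M+\tfrac{19}{27}\cdot31 .
\]
Then \eqref{eq:z2} becomes $\frac{35}{18}M=\frac{142}{81}M+\frac{39}{81}\cdot31$, that is, $M=78$. This system is therefore nonsingular. For small $\ep$, so is the actual one, and its solution differs by $O(\ep)$.

In the original unit, the matrix of the system is rational and independent of $w$. The constant terms are fixed rational combinations of $n^*$, $\Lambda$ and the exponents in $P$ and $\Gamma$. This proves the last statement of the lemma.

\section*{Appendix F: Proof of Lemma~\ref{le:low}}
Let $\varrho=x/(1-x)^2$, so that $\varrho(n)=n^+$. Define the series
\[
y=\frac{\eta\chi}{1-\sigma}\,x^{\Lambda+1}h^+,\qquad
v_0=\frac{\frac\ep3Py-\eta\varrho}{1-P/9},\qquad
v_1=\tfrac19v_0+\tfrac\ep3y,\qquad v_2=\tfrac13v_1+\Gamma v_0,
\]
and let $U_i=\bar U_i+v_i$. Note that $v_i(n)=0$ for $n\le0$.

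First, we check the linear relations. The $\bar U_i$ satisfy \eqref{eq:z2}, and they satisfy \eqref{eq:low} without its last term. Hence the $U_i$ satisfy \eqref{eq:z2}, and they satisfy \eqref{eq:low} with $y$ in place of $z^+$. By the first equation in \eqref{eq:cal} and the identity $1-\alpha-|P|/3=\eta$, equation \eqref{eq:z0} for $n\ge0$ is equivalent to $v_0=-\eta\varrho+Pv_1$. This holds by the definition of $v_0$.

Next, we show that $z^+=y$ in the lower window. We have
\[
z-\bar z=v_2-v_0=\tfrac\ep9y+X\big(\eta\varrho-\tfrac\ep3Py\big),\qquad
X\triangleq\frac{\frac{26}{27}-\Gamma}{1-P/9}=\chi\,\frac{1-H-G}{1-H-F}.
\]
By \eqref{eq:poly} and Lemma~\ref{le:nor}(ii), $F-G=x^\Lambda(1-H)\big((1-x)^2g-\mu\big)$. Since $F$ and $y$ are divisible by $x^\Lambda$, we obtain, modulo $x^{2\Lambda}$,
\[
X\equiv\chi\big(1-\mu x^\Lambda+x^\Lambda(1-x)^2g\big),\qquad
\tfrac\ep3XPy\equiv\tfrac{\ep^2\chi}{3}y+\tfrac{26\ep}{9}Hy .
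\]
By \eqref{eq:const} and \eqref{eq:rec}, it follows that
\[
z-\bar z\equiv\eta\chi\big(\varrho-\mu x^\Lambda\varrho+x^{\Lambda+1}h\big)+\sigma y .
\]
The definition of $\mu$ and the second equation in \eqref{eq:cal} give $\bar z(n)=-\eta\chi\big(\mu\Lambda+(1-\mu)n\big)$. Therefore, for $n<2\Lambda$ and $n'=n-\Lambda-1$,
\begin{equation}\label{eq:zform}
\frac{z(n)}{\eta\chi}=(-n)^+-\mu(\Lambda-n)^++h(n')+\frac{\sigma}{1-\sigma}h(n')^+ .
\end{equation}
For $-\bar s\le n\le\Lambda$, the last two terms vanish. The first two have a nonpositive sum, because $\bar s\le\frac32\Lambda$ and $\mu>\frac35$. Thus $z(n)^+=0=y(n)$. For $\Lambda<n<2\Lambda$, the first two terms vanish, and $z(n)^+=\eta\chi h(n')^+/(1-\sigma)=y(n)$. Hence \eqref{eq:low} holds. Since $\eta\chi>\frac12$, \eqref{eq:zform} also gives (i).

Finally, we prove (ii). Since $|P|$ and the coefficients of $y$ are $O(\ep)$, the formula for $v_0$ gives $v_0(n)-v_0(n-1)=-\eta+O(\ep)$ for $n\ge1$. Thus $U_0(n)-U_0(n-1)$ equals $\frac13+O(\ep)$ for $n\ge1$ and equals $1$ for $n\le0$. This also gives the bound on the values. On the other hand, $z(n)\le0$ for $n\le\Lambda$, and $z(n)\le y(n)=O(\ep)$ throughout the window. Hence
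\[
z(n)^+\le n-U_0(n),\qquad z(n^-)\le U_0(n)-U_0(n^-),
\]
and these are the inequalities in (ii).

\section*{Appendix G: Proof of Lemma~\ref{le:act}}
We use the following estimate twice.

\begin{lemma}[Comparison]\label{le:cmp}
Let $\Pi$ be a stochastic matrix on a finite set $\Omega\ni0$, with $\Pi(q,0)\ge\kappa>0$ for all $q$. Let $\Omega_0\subseteq\Omega\setminus\{0\}$. Suppose that $e(0)=0$ and that, for some constant $\vartheta$, we have $|\vartheta+e-\Pi e|\le\rho$ outside $\Omega_0$. If the chain needs more than $j$ steps to reach $\Omega_0$, both from $0$ and from $q$, then
\[
|e(q)|\le\tfrac2\kappa(\rho+\Xi),\qquad \Xi\triangleq(1-\kappa)^j\|e\|_\infty .
\]
\end{lemma}
\begin{IEEEproof}
Stop the chain at the first time $\tau\ge1$ at which it is in $\{0\}\cup\Omega_0$. Then $1\le\mathbb E\tau\le1/\kappa$, and the chain stops in $\Omega_0$ with probability at most $(1-\kappa)^j$. Summing the hypothesis along the path gives $|e(q)+\vartheta\,\mathbb E_q\tau|\le\rho\,\mathbb E_q\tau+\Xi$. The same bound from $0$ yields $|\vartheta|\le\rho+\Xi$, and the claim follows.
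\end{IEEEproof}

\emph{1) Coarse values.} In this step and the next, numerical values are in units of $\Lambda^3$. Consider the system with $N=187$, in which $A$ equals $0,187$ with probabilities $\frac13,\frac23$, and $B$ equals $78,156,187$ with probabilities $\frac13,\frac{17}{27},\frac1{27}$. The six queue lengths below form a closed set under both actions. Substitution shows that \eqref{eq:bell} holds on this set with $\theta=\frac{182}3$ and the following values:
\[
\begin{array}{c|cccccc}
q&0&31&78&109&156&187\\ \hline
\text{value}&0&31/3&26&1135/27&78&91
\end{array}
\]
The system \eqref{eq:law} differs from this one by $O(\ep)$ in the rates and by $O(\ep)$ in total probability, and its value function $V$ is $1$-Lipschitz. Hence the values of $V$ at $0$, $n^*$, $M$, $M+n^*$, $2M$ and $N$ satisfy the same six equations up to $O(\ep)$. Subtract the two sets of equations, and write each difference of maxima as a convex combination, as in Appendix B. Lemma~\ref{le:cmp} applies with $\kappa=\frac1{81}$, $\Omega_0=\emptyset$ and $j\to\infty$. Thus these six values of $V$ are within $O(\ep)$ of the table.

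\emph{2) Decisions with a large margin.} By Step 1 and Lemma~\ref{le:bell}(ii), the following bounds hold up to $O(\ep)$.
\begin{itemize}
\item[(a)] Zone $0$, $0\le n\le n^*$, $A>0$. R-D has value $n$. S-R has value at least $V(M+n^*)-(n^*-n)-\bar s\ge n+11$.
\item[(b)] Zone $2$, $-\bar s\le n\le n^*$. R-D has value at least $M+V(M-\bar s)\ge104$. S-R has value at most $91$.
\item[(c)] Zone $1$, upper window, $A>0$. S-R has value in $[90,91]$. R-D has value at most $78+\frac{31}3<89$ if $B=M$, and at least $108$ otherwise.
\item[(d)] Zone $1$, lower window, $A=N$. S-R has value $91$. R-D has value at most $78$.
\end{itemize}
For small $\ep$, the functions $V(iM+n)$ therefore satisfy \eqref{eq:z0}--\eqref{eq:up} exactly, with $\theta$ and $V(N)$ in place of $\hat\theta$ and $\hat\nu$. In zone $1$ of the lower window, \eqref{eq:bell} agrees with \eqref{eq:low} term by term, except possibly in the channel states $(M-s,b)\ne(M,M)$. In those states, \eqref{eq:low} uses the value of R-D instead of the maximum.

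\emph{3) Fine values.} Let $\Omega$ be the set of queue lengths in the two windows, and let $e(iM+n)=V(iM+n)-U_i(n)$. Let $\Omega_0$ be the part of the upper window with $n<30\Lambda^3+\bar s$. We claim that, outside $\Omega_0$,
\[
\theta-\hat\theta+e=\Pi e
\]
for a stochastic matrix $\Pi$ on $\Omega$. To see this, subtract the equations for $U$ from those for $V$, one channel state at a time. Apart from the exceptional states of Step 2, each difference is the value of $e$ at the next queue length, or a convex combination of two such values.

Consider an exceptional state at $M+n$. Let $q_-$ be the queue length after forwarding. Let $q_+=2M+n$ if $s=0$, and $q_+=2M+n^-$ if $s\ge1$. Both lie in $\Omega$. Since $V$ is non-decreasing, the true value of S-R is at most $V(q_+)$. By Lemma~\ref{le:low}(ii), the approximate value of $q_+$ is at most the approximate value of R-D; here we use that $s=0$ implies $b>M$. Hence the difference lies between $e(q_-)$ and $\max\{e(q_-),e(q_+)\}$. It is again a convex combination, which proves the claim.

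The channel state $(0,N)$ gives $\Pi(q,0)\ge\alpha\beta\ge\frac1{100}$. On $\Omega_0$, we set $\Pi(q,0)=1$. The chain $\Pi$ enters the upper window only at $N$, and while it stays there, its offset falls by at most $\bar s$ per step. From the lower window, it therefore needs more than $\lceil\Lambda^2/2\rceil$ steps to reach $\Omega_0$. Lemma~\ref{le:cmp} with $\rho=0$ now gives
\[
|\Delta_{M,M}(M+n)-z(n)|\le O(\Lambda^3)\exp(-\Lambda^2/200),\qquad 0\le n<2\Lambda .
\]
For $1\le t\le2T$, we have $n(t,i,c)\le5LTW<\Lambda-1$. By Lemmas~\ref{le:nor}(i) and \ref{le:low}(i), $z(\Lambda+1+n(t,i,c))$ has the asserted sign. Its absolute value is at least $\frac14\ep^{5LT}\ge\frac14\exp(-5LT^2)$, because $T\ge1/\ep$. Since $\Lambda\ge T^3$, this exceeds the error when $\ep$ is small.

\emph{4) Recurrence.} Fix an optimal policy. By (a) and Lemma~\ref{le:bell}(iii), it receives at each recurrent queue length in $\{0,1,\dots,n^*\}$ whenever $A>0$. Thus it moves from $0$ to $N$ when $A=N$, and then to $M+n^*$ and to $n^*$ in channel state $(0,M)$. Since $p_\Lambda,p_{\Lambda+1}>0$, from a recurrent $n$ it can move to $M+n-s$ and then to $n-s$, for $s\in\{\Lambda,\Lambda+1\}$ with $s\le n$. Every integer that is at least $\Lambda^2$ is a sum of terms $\Lambda$ and $\Lambda+1$. Hence $M+n$ is recurrent for all $0\le n<2\Lambda$.

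\section*{Appendix H: Proof of Theorem~\ref{th:main}}
(i) The MDP has $O(N)$ states. One linear program gives $\theta$. A second one, for the total reward minus $\theta$ per slot until the queue empties, gives $V$ \cite{put}. Hence Problem~\ref{pr:two} is in EXPTIME. For hardness, map $w$ to the system \eqref{eq:law}, the channel state $(M,M)$, and the queue length that Lemma~\ref{le:act} assigns to the designated gate of cell $T+1$ in round $2T$. By Lemmas~\ref{le:nor} and \ref{le:cal}, this takes polynomial time, and the probability vectors are fixed. By Lemmas~\ref{le:act} and \ref{le:bell}(iii), $\Delta_{M,M}$ is positive there if $w\in\mathcal L$ and negative otherwise, and every optimal policy follows its sign.

(ii) The instance has $N=O(T^9)=2^{O(\ell)}$. For small enough $\delta$, such an algorithm would decide $\mathcal L$ in time $O(2^\ell)$, contrary to the choice of $\mathcal L$.

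(iii) Given $w$, guess a circuit of the assumed size. Read its decisions at the queue lengths of Lemma~\ref{le:act} as values $f_t(i,c)$ for $1\le t\le2T$, and take $f_0$ from $w$. Check that the designated gate equals $1$ and that, for all $(t,i,c)$, the NOR relation holds. These relations determine $f$, so no circuit passes if $w\notin\mathcal L$. If $w\in\mathcal L$, the circuit of an optimal policy passes. Thus $\mathcal L\in\Sigma_2^p$, and $\mathrm{EXPTIME}=\Sigma_2^p$.

\end{document}
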